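# Preserving Network Topology by Decaying Noise: Threshold, Construction, and Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. protect the weight matrix of a consensus network by adding noise of decaying variance. From a proxy for the least squares error, they conclude that independent noise always fails asymptotically and that one-lag dependence succeeds. We determine what such noise achieves against all estimators.

The noise is a finite moving average of $\sigma_t\eta_t$, where $\sigma_t$ is positive and non-increasing, and the entries of the $\eta_t$ are i.i.d. and standardized with finite fourth moment. The design is public. For $n\ge7$ nodes, we prove that an estimator consistent at every consensus matrix fails to exist if and only if the entries are Gaussian and $\sum_t\sigma_t^2/\sigma_{t-1}^2<\infty$. The lags play no role.

In this exceptional case, which includes $\sigma_t=1/t!$, we construct a non-generic family of undirected networks on which the average probability of locating the weights within $\varepsilon$ is $O(\varepsilon)$, even from the infinite trajectory. For Gaussian noise whose variance ratios converge and have divergent partial sums $S_T$, the minimax error over undirected networks is of order $\sqrt{n/S_T}$ for large $T$.

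*Index Terms:* Network systems, topology preservation, decaying noise, minimax lower bound.

## I. Introduction

The trajectory of a network system (NS) carries information about its topology matrix $W$, and an eavesdropper may use it to plan an attack. A simple defense is for every node to add noise to its state. The noise has to fade if the nodes are still to reach the intended consensus.

Li, Wang, He, Chen and Guan [1] asked which decaying noise makes the inference error decrease most slowly. They measure the error of ordinary least squares (OLS) through a ratio of traces that ignores the noise distribution, and reach three conclusions. First, independent noise of non-increasing variance cannot preserve the topology asymptotically. Second, among the variances $(t+1)^{-\alpha}$, the best exponent is $1+1/\log2$. Third, one-lag or multi-lag dependence gives a non-vanishing error together with a vanishing state deviation. The more recent work [2] uses feedback instead of noise.

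For i.i.d. noise, error bounds for OLS and lower bounds for general estimators are available [3]–[6]. The results closest to ours concern explosive systems, because dividing the state by an exponentially decaying noise level can make the dynamics explosive. Nielsen [7] showed that OLS is inconsistent when an explosive eigenvalue has geometric multiplicity above one; see also [4]. Phillips and Magdalinos [8] explained this through a reverse-time representation and restored consistency with instrumental variables. In these works, as in [1], the failure belongs to one estimator. They do not decide whether decaying noise can defeat every estimator.

This paper answers that question. The governing quantity is the sum $S_T$ of consecutive variance ratios up to time $T$. Our contributions are the following.

- (*Threshold*) Suppose that $n\ge7$ and that the normalized noise entries are i.i.d. with finite fourth moment. A design rules out an estimator that is consistent at every consensus matrix exactly when the noise is Gaussian and $S_\infty<\infty$. In particular, no finite number of lags rescues a polynomial or exponential schedule.
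- (*Construction*) In the exceptional case, we give a measure-zero family of undirected networks on which the average probability of an $\varepsilon$-accurate estimate is $O(\varepsilon)$, uniformly in time. This happens although the Kullback–Leibler divergence between any two candidates tends to infinity.
- (*Minimax rate*) For Gaussian noise with convergent variance ratios and $S_\infty=\infty$, the minimax error over undirected networks with $n\ge7$ is asymptotically of order $\sqrt{n/S_T}$. Faster decay therefore makes worst-case inference slower.

Section II formulates the problem. Sections III and IV treat the designs that fail and those that succeed. Section V gives the rate, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $J=\mathbf 1\mathbf 1^{\mathsf T}/n$. The set $\mathcal W_n$ of undirected consensus matrices consists of the symmetric, non-negative, row-stochastic and primitive $n\times n$ matrices. The letters $c,C$ denote positive absolute constants that may change between lines.

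### B. System Model

From a fixed initial state $x_0\in\mathbb R^n$, the NS evolves by

$$x_{t+1}=Wx_t+\sum_{j=0}^{\nu}p_j\theta_{t-j},\qquad \theta_t=\sigma_t\eta_t,\tag{1}$$

where $p_0=1$, $\theta_t=0$ for $t<0$, and $\sigma_0\ge\sigma_1\ge\dots>0$. Put $p(z)=\sum_jp_jz^j$. The independent design of [1] has $p=1$, and its one-lag design has $p=1-z$. Define

$$r_t=\frac{\sigma_t}{\sigma_{t-1}},\qquad S_T=\sum_{t=2}^{T-1}r_t^2 .$$

The design does not depend on $W$. We use two noise models, the second being a special case of the first.

**Assumption 1.** The vectors $\eta_t$ are independent, with $\mathbb E\eta_t=0$, $\mathbb E\eta_t\eta_t^{\mathsf T}=I$ and $\sup_t\mathbb E\|\eta_t\|^4<\infty$.

**Assumption 2.** All entries $\eta_t^i$ are i.i.d. with a law $\mu$ of mean zero, variance one and finite fourth moment.

*Gaussian noise* means Assumption 2 with $\mu=\mathcal N(0,1)$.

**Lemma 1.** (i) Write $1/p(z)=\sum_tc_tz^t$, $s_t=\sum_{j\le t}c_jx_{t-j}$ and $u_t=c_{t+1}x_0$. Then $(s_0,\dots,s_T)$ and $(x_0,\dots,x_T)$ determine each other, and

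$$s_0=x_0,\qquad s_{t+1}=Ws_t+u_t+\theta_t .\tag{2}$$

(ii) Under Assumption 1, if $W^t$ converges, $p(1)=0$ and $\sigma_t\to0$, then $\mathbb E\|x_t-W^tx_0\|^2\to0$.

*Proof.* In formal power series, (1) reads $(I-zW)x(z)=x_0+zp(z)\theta(z)$. Division by $p(z)$ gives (i). In (ii), the matrices $F_i=\sum_{j\le\min(i,\nu)}p_jW^{i-j}$ decay exponentially. The deviation equals $\sum_{i<t}\|F_i\|_F^2\sigma_{t-1-i}^2$, which tends to zero by dominated convergence. ∎

Part (ii) is the state deviation result of [1], stated for a general schedule. By part (i), we may work with (2).

### C. Problem of Interest

The adversary knows $p$, $(\sigma_t)$ and the law of the $\eta_t$, and forms $\hat W_T$ from $x_0,\dots,x_T$. We say that a design **preserves the topology** if no sequence of estimators converges in probability to $W$ at every $W\in\mathcal W_n$. Its finite-time performance is the minimax error

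$$\varepsilon_T^*=\inf\Big\{\varepsilon:\ \text{some }\hat W_T\text{ has }\Pr\nolimits_W\big(\|\hat W_T-W\|\le\varepsilon\big)\ge\tfrac12\text{ for all }W\in\mathcal W_n\Big\}.$$

We ask which designs preserve the topology, and how slowly $\varepsilon_T^*$ can decay otherwise.

## III. Noises That Cannot Preserve the Topology

We first give the adversary's side. No stability or spectral condition is imposed on $W$.

**Theorem 1.** Consider (1) with any $p$ and $x_0$.

(i) If Assumption 1 holds and $S_\infty=\infty$, there are estimators with $\hat W_T\to W$ almost surely for every $W\in\mathbb R^{n\times n}$.

(ii) If Assumption 2 holds and $S_\infty<\infty$, there are estimators with $\hat W_T^{\mathsf T}\hat W_T\to W^{\mathsf T}W$ almost surely for every $W\in\mathbb R^{n\times n}$. If $\mu$ is not Gaussian, they also satisfy $\hat W_T\to W$ almost surely.

*Proof.* See Appendix A. ∎

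The estimator selects a matrix whose residuals resemble the prescribed noise. The residuals of any two candidates obey a linear relation with finitely many terms, from which the state has disappeared. When $S_\infty=\infty$, second moments and this relation force the candidates to agree. Otherwise an orthogonal ambiguity remains, and non-Gaussianity removes it, as in independent component analysis [9].

**Remark 1.** Polynomial and exponential schedules have $S_\infty=\infty$. Under Assumption 1, the non-vanishing error obtained in [1] from lagged noise is therefore a weakness of OLS that another estimator avoids.

## IV. Topology Preservation by Gaussian Noises

### A. A Family of Hard Topologies

Let $\mathcal H\subset\mathbb R^n$ be a subspace of dimension $k\ge6$, with orthogonal projection $P_{\mathcal H}$. Let $W_0$ be symmetric with $W_0P_{\mathcal H}=0$, and let $\lambda>0$. Denote by $\mathcal M$ the set of symmetric $U$ that satisfy $U^2=P_{\mathcal H}$ and have exactly $\lceil k/2\rceil$ eigenvalues $-1$. We consider

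$$W_U=W_0+\lambda U,\qquad U\in\mathcal M .\tag{3}$$

Let $\mathsf m$ be the probability measure on $\mathcal M$ that is invariant under conjugation by the orthogonal maps of $\mathcal H$.

The intuition comes from the reverse-time view of [7], [8]. Under rapid decay, the trajectory approaches an invariant subspace that meets $\mathcal H$ in at most four dimensions. The remaining component in $\mathcal H$ satisfies $y_t=\lambda^{-1}U(y_{t+1}-\theta_t)\approx-\lambda^{-1}U\theta_t$. For Gaussian noise, the law of $U\theta_t$ does not depend on $U$. The remaining part of $U$ is then visible only through the correlation of $y_t$ with $y_{t+1}$, which has order $r_{t+1}$.

To make this precise, put $a_t=\sigma_t^2\lambda^{-2t}$ and

$$I_T=\sum_{t=1}^{T-2}\frac{\big(\sum_{i<t}a_i\big)\big(\sum_{t<i<T}a_i\big)}{a_t\sum_{i<T}a_i}.\tag{4}$$

**Theorem 2.** Let the noise be Gaussian. Draw $U$ with density $\phi^2$ relative to $\mathsf m$, where $\phi$ is smooth on $\mathbb R^{n\times n}$, and run (1) with $W=W_U$. For every $T\ge3$, every estimator and every $\varepsilon>0$,

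$$\Pr\big(\|\hat W_T-W_U\|\le\varepsilon\big)\le\frac{51\,\varepsilon}{\lambda\sqrt k}\big(\sqrt{I_T}+\kappa\big),\tag{5}$$

where $\kappa=\frac{\sqrt k}2+\frac4k\big(\int\|\nabla\phi\|_F^2\,d\mathsf m\big)^{1/2}$.

*Proof.* See Appendix B. ∎

**Lemma 2.** Suppose that $r_t\le\lambda/\sqrt2$ for all large $t$, or that $r_t\ge\sqrt2\lambda$ for all large $t$. Then $I_T\le2S_T/\lambda^2+O(1)$ as $T\to\infty$.

*Proof.* We have $a_t/a_{t-1}=r_t^2/\lambda^2$. The $t$-th term of (4) is at most $h_t=\sum_{i<t}a_i/a_t$, which does not depend on $T$. It is also at most $\sum_{i>t}a_i/a_t$.

In the first case, the latter sum is at most $2r_{t+1}^2/\lambda^2$ for large $t$. In the second case, $h_t=(1+h_{t-1})\lambda^2/r_t^2\le(1+h_{t-1})/2$ for large $t$. Hence $I_T\le T+O(1)\le S_T/(2\lambda^2)+O(1)$. ∎

### B. Asymptotic Preservation and the Threshold

The family (3) fits into sparse networks. Call a set of nodes *twins* if they are mutually adjacent and have the same neighbors outside the set.

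**Corollary 1.** Let the noise be Gaussian with $S_\infty<\infty$. Let $\mathcal G$ be a connected undirected graph containing seven twins. There are a prior on the matrices in $\mathcal W_n$ with graph $\mathcal G$ and a constant $A$, depending on $n$ and the schedule, such that

$$\Pr\big(\|\hat W-W\|\le\varepsilon\big)\le A\varepsilon\qquad\text{for all }\varepsilon>0\tag{6}$$

for every measurable function $\hat W$ of the infinite trajectory. Every sequence of estimators is inconsistent at prior-almost every $W$.

*Proof.* Let $\mathcal H$ consist of the zero-sum vectors supported on the twins, so $k=6$. Define $W_0$ by giving weight $1/(2n)$ to each edge not joining two twins. Make all entries of the $7\times7$ twin block equal, and choose their value and the other diagonal entries so that the rows sum to one.

Then $W_0P_{\mathcal H}=0$, and the entries of the twin block are at least $1/(2n)$. With $\lambda=1/(4n)$, every $W_U$ lies in $\mathcal W_n$ and has graph $\mathcal G$. Take $\phi=1$.

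Since $r_t\to0$, Lemma 2 shows that $I_T$ is bounded. Thus (5) gives (6) for all finite horizons with one constant $A$. A function of the infinite trajectory is a limit in probability of finite-horizon functions, so (6) holds for it too. Finally, by dominated convergence, the set on which a sequence of estimators is consistent has prior mass at most $A\varepsilon$ for every $\varepsilon$. ∎

Combining the two sides gives the main result.

**Theorem 3.** Let Assumption 2 hold and $n\ge7$. For every $p$ and $x_0$, the design (1) preserves the topology if and only if

$$\mu\text{ is Gaussian}\qquad\text{and}\qquad\sum_{t\ge1}\frac{\sigma_t^2}{\sigma_{t-1}^2}<\infty .$$

The same holds if $\mathcal W_n$ is replaced by any larger class of real matrices, including the directed consensus matrices of [1].

*Proof.* Necessity is Theorem 1. Sufficiency is Corollary 1 for the complete graph. ∎

Thus independent Gaussian noise with $\sigma_t^2=(t!)^{-\alpha}$ preserves the topology exactly when $\alpha>1$. Taking $p=1-z$ leaves this threshold unchanged and, by Lemma 1, makes the state deviation vanish.

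**Remark 2.** Corollary 1 cannot be obtained by comparing two fixed candidates. By (2), the Kullback–Leibler divergence between the Gaussian trajectory laws of $W$ and $W'$ is

$$\frac12\sum_{t<T}\frac{\mathbb E\|(W-W')s_t\|^2}{\sigma_t^2}\ \ge\ \frac12\|W-W'\|_F^2\sum_{t=1}^{T-1}r_t^{-2}.$$

This involves the reciprocals of the ratios in $S_T$, and it diverges for every schedule. The alternatives that confuse the adversary depend on the observed trajectory.

**Remark 3.** Preservation is a worst-case property. The family (3) has measure zero, and what it hides is the weights on a given graph. A noise-free trajectory does not determine these weights either. The content of Corollary 1 is that exciting every direction at every step need not reveal them. Some restriction on $W$ is unavoidable: Theorem 1 always recovers $W^{\mathsf T}W$, and hence recovers $W$ if it is known to be positive semidefinite.

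## V. The Minimax Rate Under Gaussian Noises

We now show that $S_T$ also determines the finite-time error.

**Theorem 4.** Let the noise be Gaussian, with any $p$ and $x_0$.

(i) Let $0<\delta\le1/2$ and $S_T\ge C(n+\log\frac1\delta)$. For every $W\in\mathbb R^{n\times n}$, the explicit estimator (16) satisfies, with probability at least $1-\delta$,

$$\|\hat W_T-W\|\le C\,(1+\|W\|^2)\sqrt{\frac{n+\log(1/\delta)}{S_T}} .$$

(ii) If $n\ge7$, $S_\infty=\infty$ and $r_t$ converges, then for all sufficiently large $T$,

$$c\sqrt{n/S_T}\le\varepsilon_T^*\le C\sqrt{n/S_T}.$$

*Proof.* See Appendix C. ∎

**Table I.** Minimax error for Gaussian noise, $n\ge7$, any lag polynomial and large $T$.

| Variance $\sigma_t^2$ | Order of $\varepsilon_T^*$ |
|---|---|
| $(t+1)^{-\alpha}$, $\alpha\ge0$ | $\sqrt{n/T}$ |
| $\rho^t$, $0<\rho<1$ | $\sqrt{n/(\rho T)}$ |
| $(t!)^{-\alpha}$, $0<\alpha<1$ | $\sqrt{(1-\alpha)n/T^{1-\alpha}}$ |
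| $1/t!$ | $\sqrt{n/\log T}$ |
| $(t!)^{-\alpha}$, $\alpha>1$ | bounded away from zero |

All polynomial schedules have the same minimax order, so the exponent $1+1/\log2$ has no special role at this level. The $O(1/T)$ decay of the trace ratio in [1] is faster than any estimator can achieve uniformly over $\mathcal W_n$. On the other hand, letting $S_T$ diverge slowly makes the minimax error decay as slowly as desired.

## VI. Conclusions

For noise of the form (1) with i.i.d. normalized entries of finite fourth moment, we characterized worst-case topology preservation on at least seven nodes. It requires a Gaussian law and summable variance ratios, and these two conditions suffice. For Gaussian noise with convergent ratios, the same sum gives the minimax rate.

We have not determined the rate for non-Gaussian noise or for general oscillating ratios. The case $n\le6$ and the hiding of edge sets are also left open.

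## Appendix

### A. Proof of Theorem 1

*Part 1: Construct the estimator.*

For a candidate $W'$, define the residuals $\theta_t'=s_{t+1}-u_t-W's_t$ and $\eta'_t=\theta_t'/\sigma_t$. In Parts 3 and 4 we choose non-negative continuous functions $D_T(W')$ of $\theta'_0,\dots,\theta'_{T-1}$ such that $D_T(W)\to0$ in probability.

The law of $D_T(W)$ does not depend on $W$. We can therefore fix $T_1<T_2<\cdots$ with $\Pr(D_{T_h}(W)>2^{-h})\le2^{-h}$. For $T\ge T_1$, let $\hat W_T$ be a measurable minimizer of the continuous coercive function

$$K_T(W')=\|W'\|+\max_{h:\,T_h\le T}2^hD_{T_h}(W').$$

By Borel–Cantelli, $K_\infty(W)=\sup_TK_T(W)$ is almost surely finite. For $T\le T'$,

$$K_T(\hat W_{T'})\le K_{T'}(\hat W_{T'})\le K_\infty(W).$$

Hence the estimates are bounded, and every limit point $W'$ has $K_\infty(W')<\infty$. In particular,

$$D_{T_h}(W)\to0,\qquad D_{T_h}(W')\to0.\tag{7}$$

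It remains to identify the matrices $W'$ that satisfy (7). The argument is pathwise, so $W'$ may depend on the trajectory.

*Part 2: Eliminate the state.*

Let $w$ denote the forward shift on sequences. Then $(wI-W)s=u+\theta$ and $(wI-W')s=u+\theta'$. The polynomial $\tilde p(w)=\sum_jp_jw^{\nu-j}$ annihilates $u$. Put

$$q(w)=\tilde p(w)\det(wI-W),\qquad N(w)=\tilde p(w)(wI-W')\operatorname{adj}(wI-W).$$

These satisfy

$$N(w)(wI-W)=q(w)(wI-W').\tag{8}$$

Applying (8) to $s$ gives $N(w)\theta=q(w)\theta'$.

Cancel the largest power of $w$ that divides both $q$ and $N$, and keep the same names. Identity (8) still holds. The common degree is now some $\ell\le n+\nu$. The coefficients satisfy $q_\ell=1$, $N_\ell=I$ and $(q_0,N_0)\ne(0,0)$, and

$$Y_t:=\sum_{i=0}^{\ell}N_i\theta_{t+i}=\sum_{i=0}^{\ell}q_i\theta'_{t+i}\qquad(t\ge n+\nu).\tag{9}$$

Coefficients with indices outside $[0,\ell]$ are zero. The two lowest coefficients of (8) give

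$$N_0W=q_0W',\qquad N_0-N_1W=q_0I-q_1W'.\tag{10}$$

*Part 3: Prove (i).*

Let $m=2n(n+\nu)$. We claim that there is a set $\mathcal A$ of times $t>n+\nu$, with $\sum_{t\in\mathcal A}r_t^2=\infty$, along which $\sigma_{t+j}^2/\sigma_t^2\to d_j$ for $0\le j\le m$, where either

- (a) $d_0=1$ and $d_1=\dots=d_m=0$, or
- (b) all $d_j$ are positive.

If $r_t\to0$, take all times, which gives (a). If $\limsup\sigma_{t+m}/\sigma_{t-1}>0$, compactness gives a subsequence satisfying (b) on which $r_t$ is bounded below.

Otherwise there is a largest $i\in[1,m]$ with $\limsup\sigma_t/\sigma_{t-i}>0$. Take an infinite set on which $\sigma_t/\sigma_{t-i}\ge\epsilon>0$. There $r_t\ge\epsilon$ and $r_{t+1}\le\epsilon^{-1}\sigma_{t+1}/\sigma_{t-i}\to0$, which gives (a). This proves the claim.

In the following, sums over $t$ range over $t\in\mathcal A$ with $t+m<T$. Put $\Omega_T=\sum_tr_t^2$. For $-1\le i\le m$ and $0\le j\le m$, define

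$$G_T^{ij}(W')=\frac1{\Omega_T}\sum_t\frac{\theta'_{t+i}\theta_{t+j}'^{\mathsf T}}{\sigma_{t-1}^2},\qquad D_T(W')=\max_{i,j}\big\|G_T^{ij}(W')-\delta_{ij}d_jI\big\| .$$

At $W'=W$, the mean of $G_T^{ij}$ tends to $\delta_{ij}d_jI$. In each entry the summands are uncorrelated. Indeed, they are independent if $i=j$, and if $i\ne j$ the latest noise vector in a product of two distinct summands occurs only once. Moreover, $\sigma_{t+i}\sigma_{t+j}/\sigma_{t-1}^2\le r_t$. Each entry therefore has variance $O(1/\Omega_T)$, and $D_T(W)\to0$ in probability.

Now assume (7). Evaluate $\Omega_T^{-1}\sum_tY_{t+a}Y_{t+b}^{\mathsf T}/\sigma_{t-1}^2$ with each side of (9), and let $T=T_h\to\infty$. For $-1\le a\le m-\ell$ and $0\le b\le m-\ell$, we obtain

$$\sum_{i=0}^md_iN_{i-a}N_{i-b}^{\mathsf T}=\sum_{i=0}^md_iq_{i-a}q_{i-b}\,I.\tag{11}$$

In case (a), the choices $(a,b)=(0,0)$ and $(-1,0)$ give $N_0N_0^{\mathsf T}=q_0^2I$ and $N_1N_0^{\mathsf T}=q_1q_0I$. Hence $q_0\ne0$, $N_0=q_0O$ and $N_1=q_1O$ for an orthogonal $O$. The first identity of (10) gives $W'=OW$. The second then gives $O=I$, so $W'=W$.

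In case (b), define the following block matrices:

- $\mathbf N=[N_{i-a}]$ and $\mathbf Q=[q_{i-a}I]$, with rows $0\le a\le m-\ell$ and columns $0\le i\le m$. Both have full row rank, because their leading coefficients are $I$.
- $\mathbf D=\operatorname{diag}(d_0I,\dots,d_mI)$.
- $\mathbf L$, with $m+1$ block rows and $m+2$ block columns, having $-W$ in position $(i,i)$ and $I$ in position $(i,i+1)$. Define $\mathbf L'$ likewise from $W'$.

Equations (11) and (8) say that

$$\mathbf{NDN}^{\mathsf T}=\mathbf{QDQ}^{\mathsf T}=:\mathbf G,\qquad\mathbf{NL}=\mathbf{QL}'=:\mathbf R .$$

The matrix $\mathbf D^{1/2}\mathbf N^{\mathsf T}\mathbf G^{-1}\mathbf N\mathbf D^{1/2}$ is an orthogonal projection of corank $n\ell$. Hence $\mathbf L^{\mathsf T}\mathbf D^{-1}\mathbf L-\mathbf R^{\mathsf T}\mathbf G^{-1}\mathbf R$ has rank at most $n\ell$. The same argument with $\mathbf Q$ applies to $\mathbf L'$, so

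$$\operatorname{rank}\big(\mathbf L^{\mathsf T}\mathbf D^{-1}\mathbf L-\mathbf L'^{\mathsf T}\mathbf D^{-1}\mathbf L'\big)\le2n\ell\le m .$$

This difference is block tridiagonal, with subdiagonal blocks $(W'-W)/d_i$ for $0\le i\le m$. If some entry of $W'-W$ is non-zero, selecting that entry from every block gives a tridiagonal submatrix with $m+1$ non-zero subdiagonal entries. Its rank is at least $m+1$, a contradiction. Thus $W'=W$.

*Part 4: Prove (ii).*

Here $r_t\to0$. Let $D_T(W')$ be the quadratic Wasserstein distance between the empirical law of $\eta'_0,\dots,\eta'_{T-1}$ and $\mu^{\otimes n}$. By the law of large numbers, $D_T(W)\to0$.

Under (7), both empirical laws converge along $T_h$ to $\mu^{\otimes n}$, with bounded second moments. Dividing (9) by $\sigma_t$ gives

$$\|N_0\eta_t-q_0\eta_t'\|\le r_{t+1}\sum_{i=1}^{\ell}\big(\|N_i\|\|\eta_{t+i}\|+|q_i|\|\eta'_{t+i}\|\big).$$

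By Cauchy–Schwarz, the average of the right side over $n+\nu\le t<T_h-\ell$ tends to zero. Hence $N_0\eta$ and $q_0\eta$ have the same law for $\eta\sim\mu^{\otimes n}$.

Comparing covariances shows that $q_0\neq0$ and that $O=N_0/q_0$ is orthogonal. By (10), $W'=OW$, so $W'^{\mathsf T}W'=W^{\mathsf T}W$. This proves the first assertion.

Suppose now that $\mu$ is not Gaussian. The Darmois–Skitovich theorem [10] states that if the $\eta^i$ are independent and $\sum_ia_i\eta^i$ is independent of $\sum_ib_i\eta^i$, then $\eta^i$ is Gaussian whenever $a_ib_i\ne0$. The coordinates of $O\eta$ are independent, so $O$ is a signed permutation matrix. Hence $W'$ lies in a finite set determined by $W$. It suffices to exclude each fixed $W'\ne W$ almost surely.

For such a $W'$,

$$\eta'_t-\eta_t=r_t^{-1}\big((W-W')\eta_{t-1}+b_t\big),$$

where $b_t$ depends only on $\eta_0,\dots,\eta_{t-2}$. Since $(W-W')\eta$ is not constant, there is $\epsilon>0$ with $\Pr(\|(W-W')\eta+b\|\ge\epsilon)\ge\epsilon$ for all $b$.

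By the strong law for bounded martingale differences, $\|\eta'_t-\eta_t\|\ge\epsilon/r_t$ almost surely on a set of times of lower density at least $\epsilon$. Thus $T^{-1}\sum_{t<T}\|\eta'_t-\eta_t\|^2\to\infty$, contradicting (7). ∎

### B. Proof of Theorem 2

We integrate by parts in the parameter, as in the van Trees inequality [11], but along directions that depend on the data. Let $f_U$ be the density of $\mathbf s=(s_1,\dots,s_T)$. Then $F=\phi^2(U)f_U(\mathbf s)$ is the joint density of $(U,\mathbf s)$.

*Part 1: Construct measure-preserving flows.*

Fix $\mathbf s$. The subspace

$$\mathcal K=\operatorname{span}\{P_{\mathcal H}x_0,\ Ux_0,\ P_{\mathcal H}s_T,\ Us_T\}$$

is $U$-invariant and meets each eigenspace of $U$ in at most two dimensions. Let $P$ be the projection onto its orthogonal complement in $\mathcal H$. Then $P$ commutes with $U$ and annihilates $x_0$, $Ux_0$, $s_T$ and $Us_T$.

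Let $P_\pm=(P\pm UP)/2$, with ranks $m_\pm$, and put $d=m_+m_-$. For $k\ge6$,

$$k^2/36\le(\lfloor k/2\rfloor-2)(\lceil k/2\rceil-2)\le d\le k^2/4.\tag{12}$$

For a fixed antisymmetric $K$, define the flow $U\mapsto RUR^{-1}$ with $R=e^{\tau PKP}$. It fixes $Ux_0$ and $Us_T$, so $P$ is constant along it.

The flow preserves $\mathsf m$. To see this, let $\Gamma$ be the compact group of orthogonal maps that fix $x_0$, $s_T$ and every vector of $\mathcal H^\perp$. By invariance, $\mathsf m$ is a mixture of laws of $gU_0g^{-1}$, with $U_0$ fixed and $g$ Haar distributed on $\Gamma$.

Let $\Gamma_0\subset\Gamma$ be the stabilizer of $(U_0x_0,U_0s_T)$. The matrix $R$ is constant on each coset $g\Gamma_0$, and $g^{-1}Rg\in\Gamma_0$. So $g\mapsto Rg$ preserves the uniform measure on each coset, and hence the Haar measure on $\Gamma$. This proves the claim.

Write $\partial_K$ for the derivative along the flow, and put $D_K=\partial_KU=PKPU-UPKP$. Let $K$ range over a fixed orthonormal basis of the antisymmetric matrices. Sums of expressions quadratic in $K$ do not depend on this basis, so at each point we may compute them in an adapted one.

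Take orthonormal bases $\{e\}$ and $\{f\}$ of the ranges of $P_+$ and $P_-$. Only the $d$ matrices $K=(ef^{\mathsf T}-fe^{\mathsf T})/\sqrt2$ contribute, and for them

$$D_K=-\sqrt2\,(ef^{\mathsf T}+fe^{\mathsf T}),\qquad\partial_KD_K=-2(ee^{\mathsf T}-ff^{\mathsf T}).$$

Let $\Pi$ be the orthogonal projection onto the span of the matrices $ef^{\mathsf T}+fe^{\mathsf T}$. Then

$$\sum_KD_K\langle D_K,\cdot\rangle=4\Pi,\qquad\Big\|\sum_K\partial_KD_K\Big\|_F=2\sqrt{d(m_++m_-)}\le k^{3/2}.\tag{13}$$

*Part 2: Compute the information along the flows.*

Put $y_t=Ps_t$. Since $Pu_t=0$ and $PW_0=0$, we have $P\theta_t=y_{t+1}-\lambda Uy_t$. Also, $D_K=PD_KP$, and $UD_K=UPKPU-PKP$ is antisymmetric. Therefore

$$\partial_K\log f_U=\lambda\sum_{t<T}\frac{\theta_t^{\mathsf T}D_Ks_t}{\sigma_t^2}=\langle H,D_K\rangle,\qquad H=\lambda\sum_{t<T}\frac{y_{t+1}y_t^{\mathsf T}}{\sigma_t^2}.$$

Condition on $(U,s_T)$, which fixes $P$ and the bases. In any orthonormal eigenbasis of $W_U$, the Gaussian bridge from $x_0$ to $s_T$ has independent coordinates. The coordinates along $e$ and $f$ start and end at zero and receive no input $u_t$.

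Thus $e^{\mathsf T}s_t=\lambda^{t-1}\beta_t$, where $\beta$ is a Gaussian random walk with increment variances $a_0,\dots,a_{T-1}$, pinned at $\beta_0=\beta_T=0$. Likewise $f^{\mathsf T}s_t=\lambda^{t-1}\gamma_t$, where $((-1)^t\gamma_t)$ is an independent copy of $\beta$.

Let $B$ be the symmetric $(T-1)\times(T-1)$ matrix whose only non-zero entries are $B_{t,t+1}=B_{t+1,t}=1/a_t$. Then

$$\big\langle H,(ef^{\mathsf T}+fe^{\mathsf T})/\sqrt2\big\rangle=\gamma^{\mathsf T}B\beta/\sqrt2 .$$

The precision matrices of $\beta$ and $\gamma$ are $\Lambda-B$ and $\Lambda+B$ for the same diagonal $\Lambda$. Their covariances therefore satisfy $\Sigma_\beta-\Sigma_\gamma=2\Sigma_\gamma B\Sigma_\beta$. The two covariances also have opposite lag-one entries. Hence

$$\mathbb E(\gamma^{\mathsf T}B\beta)^2=\operatorname{tr}(\Sigma_\gamma B\Sigma_\beta B)=\tfrac12\operatorname{tr}\big((\Sigma_\beta-\Sigma_\gamma)B\big)=2\sum_{t=1}^{T-2}\frac{\mathbb E\beta_t\beta_{t+1}}{a_t}=2I_T,$$

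where the last step is the covariance formula for a Brownian bridge. Summing over the $d$ pairs $(e,f)$ and using (12) gives

$$\mathbb E\|\Pi H\|_F^2\le k^2I_T/4.\tag{14}$$

*Part 3: Integrate by parts.*

Put $b=\sqrt k\,\varepsilon/\lambda$ and

$$X=\lambda^{-1}P_{\mathcal H}(\hat W_T-W_U)P_{\mathcal H},\qquad\psi(X)=\frac{X}{\sqrt{b^2+\|X\|_F^2}} .$$

Then $\partial_KX=-D_K$ and $\|\psi\|_F\le1$. The derivative of $\psi$ satisfies $\psi'(X)\succeq b^2(b^2+\|X\|_F^2)^{-3/2}\,\mathrm{Id}$.

For fixed $\mathbf s$, the function $\langle\psi(X),D_K\rangle F$ has a bounded derivative along the flow. By Part 1, this derivative has $\mathsf m$-integral zero. Summing over $K$ and integrating over $\mathbf s$ gives

$$\mathbb E\sum_K\langle\psi'(X)D_K,D_K\rangle=\mathbb E\Big\langle\psi(X),\ \sum_K\partial_KD_K+4\Pi\Big(H+\frac{2\nabla\phi}{\phi}\Big)\Big\rangle.\tag{15}$$

If $\|\hat W_T-W_U\|\le\varepsilon$, then $\|X\|_F\le b$. Since $\sum_K\|D_K\|_F^2=4d$, (12) shows that the left side of (15) is at least

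$$\frac{k^2}{9\cdot2^{3/2}\,b}\Pr\big(\|\hat W_T-W_U\|\le\varepsilon\big).$$

By (13), (14) and Cauchy–Schwarz, the right side is at most

$$k^{3/2}+2k\sqrt{I_T}+8\Big(\int\|\nabla\phi\|_F^2\,d\mathsf m\Big)^{1/2}=2k\big(\sqrt{I_T}+\kappa\big).$$

Since $18\cdot2^{3/2}<51$, (5) follows. ∎

### C. Proof of Theorem 4

The estimator applies score matching [12] to the law of a state given its two neighbors in time. Conditioning on all states outside a set of separated times is Besag's coding method [13]. Put $L^2=1+\|W\|^2$.

*Part 1: Define the estimator.*

Choose a residue class modulo 3 in $\{2,\dots,T-1\}$ on which $\sum r_t^2\ge S_T/3$. Split it into groups $\{t:2^{-i-1}<r_t^2\le2^{-i}\}$, $i\ge0$, of sizes $n_i$. Let $M=S_T/24$, keep the groups with $n_i\ge(i+1)M$, and call their union $\mathcal T$.

The discarded groups contribute at most $M\sum_i(i+1)2^{-i}=S_T/6$ to $\sum r_t^2$. The kept groups therefore satisfy $\sum_in_i2^{-i-1}\ge S_T/12$.

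Let $E_1,E_2\in\mathbb R^{3n\times n}$ be the first two block columns of the identity. For $t\in\mathcal T$, put

$$\zeta_t=\frac1{\sigma_t}\begin{bmatrix}r_t^2s_{t-1}\\ s_t\\ s_{t+1}-u_t\end{bmatrix},\qquad v_t=\frac{r_t^2(s_t-u_{t-1})}{\sigma_t},\qquad V=\sum_{t\in\mathcal T}\zeta_t\zeta_t^{\mathsf T}.$$

The $\zeta_t$ have a joint density and $|\mathcal T|\ge M\ge3n$, so $V$ is almost surely invertible. Define

$$\hat W_T=\Big(\sum_{t\in\mathcal T}v_t\zeta_t^{\mathsf T}-|\mathcal T|\,E_2^{\mathsf T}\Big)V^{-1}E_1.\tag{16}$$

By (2),

$$g_t:=r_t\eta_{t-1}-W^{\mathsf T}\eta_t=v_t+[-W,\ W^{\mathsf T}W,\ -W^{\mathsf T}]\,\zeta_t .$$

Consequently,

$$\hat W_T-W=\Delta V^{-1}E_1,\qquad\Delta=\sum_{t\in\mathcal T}\big(g_t\zeta_t^{\mathsf T}-E_2^{\mathsf T}\big).\tag{17}$$

*Part 2: Bound Gaussian Gram matrices.*

Let $z_1,\dots,z_N\in\mathbb R^D$ be independent Gaussian vectors with arbitrary means and covariances $\Sigma_t\succeq\Sigma$, where $N\ge16D$. With probability at least $1-e^{-N/50}$,

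$$\sum_tz_tz_t^{\mathsf T}\succeq N\Sigma/4.\tag{18}$$

Indeed, write the data matrix as $Z_0+G\Sigma^{1/2}$, with $G$ standard Gaussian and independent of $Z_0$. Project onto an $(N-D)$-dimensional subspace orthogonal to the columns of $Z_0$. The smallest singular value of the projected $G$ is at least $\sqrt{N-D}-\sqrt D-a$ with probability at least $1-e^{-a^2/2}$ [14, Theorem II.13]. Take $a=\sqrt N/5$.

If also $\Sigma_t\preceq2\Sigma$, then with probability at least $1-e^{-cN}$,

$$\sum_t(z_t-\mathbb Ez_t)(z_t-\mathbb Ez_t)^{\mathsf T}\preceq CN\Sigma.\tag{19}$$

To see this, whiten on the range of $\Sigma$. Each unit quadratic form of the left side is then stochastically dominated by $2\chi_N^2$. A union bound over a $1/4$-net of size at most $9^D$ gives (19).

*Part 3: Prove (i).*

Condition on all $s_j$ with $j\notin\mathcal T$. The vectors $s_t/\sigma_t$, $t\in\mathcal T$, are then independent Gaussians with precision $H_t=r_t^2I+W^{\mathsf T}W$. The vector $g_t$ equals $H_t$ times the centered version of $s_t/\sigma_t$. Thus, conditionally, $g_t\sim\mathcal N(0,H_t)$ and $\mathbb E\,g_t\zeta_t^{\mathsf T}=E_2^{\mathsf T}$.

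Let $\bar\zeta_t$ and $\bar V$ be the conditional means of $\zeta_t$ and $V$. In group $i$, the covariance of $\zeta_t$ lies between $\Sigma^{(i)}=E_2(2^{-i}I+W^{\mathsf T}W)^{-1}E_2^{\mathsf T}$ and $2\Sigma^{(i)}$.

Apply (18) and (19) to every kept group. The total failure probability is at most $\sum_i2e^{-c(i+1)M}\le\delta/3$. With $\Sigma^*=\sum_in_i\Sigma^{(i)}$, we get $\Sigma^*\preceq4V$ and $\sum_t\bar\zeta_t\bar\zeta_t^{\mathsf T}\preceq2V+C\Sigma^*$. Hence

$$\bar V\preceq CV.\tag{20}$$

Next fix $a,b$ with $\|a\|=1$ and $b^{\mathsf T}\bar Vb=1$. Split $a^{\mathsf T}\Delta b$ according to $\zeta_t=\bar\zeta_t+(\zeta_t-\bar\zeta_t)$. The first part is centered Gaussian with variance at most $L^2$.

The second part is a sum of independent centered products of two Gaussians. Its $t$-th term has sub-exponential norm at most $CL\sqrt{\omega_t}$, where $\omega_t$ is the variance of $b^{\mathsf T}\zeta_t$. We have $\sum_t\omega_t\le1$. Also $\omega_t\le2/M$, because the variances within a group agree up to a factor of two.

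Bernstein's inequality [15, Theorem 2.8.1] now gives $|a^{\mathsf T}\Delta b|\le CL\sqrt h$ with probability at least $1-4e^{-h}$, for $h\le M$. Take $h=C(n+\log\frac1\delta)$ and a union bound over $1/4$-nets for $a$ and $\bar V^{1/2}b$. With probability at least $1-\delta/3$,

$$\|\Delta\bar V^{-1/2}\|\le CL\sqrt{n+\log(1/\delta)}.\tag{21}$$

Finally, condition instead on all states except $s_{t-1}$, $t\in\mathcal T$. The times in $\mathcal T$ are at least three apart, so the $\zeta_t$ are again independent Gaussians. Their covariances are $r_t^2E_1H_{t-1}^{-1}E_1^{\mathsf T}\succeq r_t^2L^{-2}E_1E_1^{\mathsf T}$. Applying (18) to each kept group gives, with probability at least $1-\delta/3$,

$$V\succeq\frac{S_T}{48L^2}E_1E_1^{\mathsf T}.\tag{22}$$

By (17),

$$\|\hat W_T-W\|\le\|\Delta\bar V^{-1/2}\|\,\|\bar V^{1/2}V^{-1/2}\|\,\|V^{-1/2}E_1\|.$$

Bounds (21), (20) and (22) control the three factors and prove (i).

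*Part 4: Prove (ii).*

The upper bound follows from (i), since $\|W\|=1$ on $\mathcal W_n$.

For the lower bound, take $\lambda=1/2$ if $\lim r_t\le1/3$, and $\lambda=1/5$ otherwise. In both cases Lemma 2 gives $I_T\le50S_T+O(1)$.

Take $\mathcal H=\mathbf 1^\perp$ and $W_0=J$, so that $k=n-1$. Let $Q$ be a permutation matrix consisting of $\lfloor n/2\rfloor$ disjoint transpositions. Then $U_0=Q-J$ belongs to $\mathcal M$, and $W_{U_0}=(1-\lambda)J+\lambda Q$ has positive entries.

Choose $\phi$ supported so close to $U_0$ that $W_U\in\mathcal W_n$ for all $U\in\mathcal M$ in its support. Theorem 2 gives

$$\varepsilon_T^*\ge\frac{\lambda\sqrt{n-1}}{102\,(\sqrt{I_T}+\kappa)} .$$

Since $\kappa$ does not depend on $T$ and $S_T\to\infty$, this is at least $c\sqrt{n/S_T}$ for all large $T$. ∎
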